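\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf An elementary proof of barrier optimality for L\'evy risk
processes with a log-convex claim tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\large\bf Abstract} \ Yuen and Yin (2011) stated that a
barrier strategy solves de Finetti's dividend problem for a L\'evy
process whose jump density is completely monotone on both half-lines.
We give an elementary proof of this under weaker assumptions: the tail
of the negative jumps is log-convex, and the large positive jumps have
finite mean. We solve the problem for a random walk by comparing the
value function with its least concave majorant, and pass to the limit
by Fatou's lemma. No fluctuation theory, It\^o formula or smoothness of
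the value function is needed. The barrier level given by Yuen and Yin
has to be corrected. We recover it for spectrally negative processes,
but show by an example that it can fail to be optimal when there are
positive jumps.

\medskip
\noindent{\bf Keywords} \ Dividend barrier $\cdot$ Two-sided jumps
$\cdot$ Log-convexity $\cdot$ Concave majorant $\cdot$ Bellman equation

\section{The model and problem setting}

Let the surplus of a company before dividends be a L\'evy process
$X=\{X_t:t\ge0\}$ with triplet $(a,\sigma^2,\Pi)$, endowed with its
usual filtration. Jumps of both signs are allowed. We write $P_x$ and
$E_x$ when $X_0=x\ge0$, put $\overline X_t=\sup_{s\le t}X_s$, and fix a
discount rate $\delta>0$.

A dividend strategy $\xi$ is an adapted, left-continuous, non-decreasing
process $L^\xi$ with $L^\xi_0=0$. It leaves the surplus
$U^\xi=X-L^\xi$, and ruin occurs at $\tau^\xi=\inf\{t>0:U^\xi_t<0\}$.
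The strategy is admissible, written $\xi\in\Xi$, if
$L^\xi_{t+}-L^\xi_t\le (U^\xi_t)^+$ for $t\le\tau^\xi$. The amount
received by the shareholders during $[0,t]$ is
$D^\xi_t=L^\xi_{(t\wedge\tau^\xi)+}$. Thus a lump sum at $\tau^\xi$
counts if the surplus covers it, so that immediate liquidation is worth
$x$. The value of $\xi$ is
$$V_\xi(x)=E_x\int_{[0,\tau^\xi]}e^{-\delta t}\,dL^\xi_t=\|D^\xi\|,
\qquad\text{where}\quad
\|Y\|=E_x\int_0^\infty\delta e^{-\delta t}\sup_{s\le t}|Y_s|\,dt .$$
We call $\xi$ optimal if $V_\xi$ equals $V_*=\sup_{\xi'\in\Xi}V_{\xi'}$
on all of $[0,\infty)$. The barrier strategy at $b\ge0$ is
$L^b_t=(\sup_{s<t}X_s-b)^+$ for $t>0$. For this strategy we write
$\tau^b$, $D^b$ and $V_b$.

Our two assumptions are
\begin{gather}
\int_{[1,\infty)} y\,\Pi(dy)<\infty, \label{mean}\\
z\mapsto\Pi(-\infty,-z)\ \text{ is log-convex on }(0,\infty).
\label{tail}
\end{gather}
The zero function counts as log-convex. By H\"older's inequality, sums
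and mixtures of log-convex functions are log-convex. Condition
(\ref{mean}) only removes a degenerate case (see the final remark).

The problem is due to de Finetti (1957). For spectrally negative $X$,
Avram et al.\ (2007) showed that
\begin{equation}
V_b(x)=h(x)/h'(b),\qquad 0\le x\le b, \label{scale}
\end{equation}
where $h$ is the $\delta$-scale function. This singles out the level
$b^*$, the largest minimizer of $h'$. In the same setting, the barrier
at $b^*$ was proved optimal by Loeffen (2008) for a completely monotone
L\'evy density, by Kyprianou et al.\ (2010) for a log-convex density,
and by Loeffen and Renaud (2010) under (\ref{tail}). Bayraktar et al.\
(2013) proved that a barrier is optimal for spectrally positive $X$.

For two-sided jumps, Yuen and Yin (2011) assume that the Laplace
exponent $\Psi$ takes the value $\delta$ at some $\rho(\delta)>0$, which
implies (\ref{mean}). They take for $h$ the non-negative solution of
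$\Gamma h=\delta h$ on $(0,\infty)$ that vanishes on $(-\infty,0)$,
where $\Gamma$ is the generator of $X$. Their main result (Theorem 4.2
there) says that, if the L\'evy density is completely monotone on both
half-lines, then a barrier strategy is optimal, namely the one at $b^*$.
They conjectured that a barrier remains optimal for arbitrary positive
jumps and a log-convex density of negative jumps. Yin et al.\ (2015)
stated this extension, again assuming that $\rho(\delta)$ exists. Both
papers rely on (\ref{scale}), which ignores the overshoot of an upward
jump over the barrier. In fact {\it the theorem of Yuen and Yin is false
with the level $b^*$}, as Example 5.1 shows.

We prove the theorem with a corrected level. Under (\ref{mean}) and
(\ref{tail}), the barrier at the smallest maximizer of
$b\mapsto V_b(b)-b$ is optimal. This covers every process allowed by
Yuen and Yin, and together with the final remark it gives their
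conjecture. We know of no earlier proof for general two-sided jumps that
avoids (\ref{scale}). The proofs for negative jumps cited above derive
convexity and smoothness properties of $h$ from Wiener--Hopf theory or
the potential theory of subordinators, and then use a verification
theorem based on It\^o's formula. Ours needs the contraction principle,
the L\'evy--It\^o decomposition and Fatou's lemma.

Several of the devices are known. Gerber (1969) already reached a
continuous dividend problem through discrete ones. The discrete Bellman
equation and its verification are classical (see Schmidli (2008)), and
dividends on a Poisson grid were studied by Albrecher et al.\ (2011).
Proving concavity by comparison with the concave envelope is the method
of Alvarez et al.\ (1997); Gu\'erin et al.\ (2026) use the envelope in a
diffusion dividend problem. For exponential claims in a renewal model,
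Miao (2026) obtains concavity from a recursion over claims. The step
that makes the envelope method work under (\ref{tail}) is Lemma
\ref{key}.

Section 2 contains two lemmas on the Bellman equation, and Section 3
deduces that a barrier is optimal for a random walk with a log-convex
left tail. The main results are stated and proved in Section 4. Section
5 gives the counterexample, some processes covered by the results, and a
remark.

\section{Two lemmas on the Bellman equation}

Let $\nu$ be a measure on $\mathbb R$, and put $F(z)=\nu(-\infty,-z)$.
We assume that
\begin{equation}
\beta:=\nu(\mathbb R)<1,\qquad \int y^+\nu(dy)<\infty,\qquad
F\text{ is log-convex on }(0,\infty). \label{nu}
\end{equation}
Let $\mathcal C$ be the set of continuous functions $f$ on $[0,\infty)$
for which $f(x)-x$ is non-negative and bounded. It is complete in the
uniform distance. Define
$$Gf(x)=\int_{[-x,\infty)}f(x+y)\,\nu(dy),\qquad x\ge0 .$$
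If $f\in\mathcal C$, then $Gf$ is continuous, because $\nu$ has no atoms
in $(-\infty,0)$. Also $0\le Gf(x)\le\beta x+K_f$ for some constant
$K_f$.

\begin{lemma}\label{key}
Let $w\in\mathcal C$ be concave, and affine on $[l,r]$. If $w\le Gw$ at
$l$ and at $r$, then $w\le Gw$ on $[l,r]$.
\end{lemma}

\noindent{\bf Proof.} If $F\equiv0$, then $Gw$ is concave and the claim
is clear. Otherwise $F>0$, and it is enough to show that, on $[l,r]$,
$w-Gw$ is a convex function of the new variable $\int_0^zF(y)\,dy$. We
have
$$w(z)=w(0)+\int_{(0,\infty]}(z\wedge c)\,m(dc),$$
where the positive measure $m$ is given by $m(z,\infty]=w'(z+)$ and does
not charge $(l,r)$. By linearity, we may replace $w$ by $f=1$ or by
$f(z)=z\wedge c$ with $c\notin(l,r)$. In the first case $Gf=\beta-F$,
and in the second $Gf(z)=\int_{-z}^{c-z}\nu[y,\infty)\,dy$. So $f-Gf$ is
continuous on $[l,r]$ and locally absolutely continuous on $(l,r)$. Its
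derivative in the new variable is, almost everywhere,
$$\frac{(f-Gf)'(z)}{F(z)}=
\begin{cases}
F'(z)/F(z), & f=1,\\[1mm]
1-F(z-c)/F(z), & c\le l,\\[1mm]
1+\bigl(1-\nu(-\infty,c-z)\bigr)/F(z), & c\ge r.
\end{cases}$$
The first two expressions are non-decreasing in $z$ because $F$ is
log-convex. So is the third, since its numerator is positive and
non-decreasing and $F$ is non-increasing. \hfill$\Box$

\begin{lemma}\label{bellman}
The equation
\begin{equation}
v(x)=\max_{0\le y\le x}\{x-y+Gv(y)\},\qquad x\ge0, \label{B}
\end{equation}
has a unique solution $v\in\mathcal C$. There is $b\in[0,\infty)$ such
that, for every $x$, the maximum is attained at $y=x\wedge b$.
\end{lemma}

\noindent{\bf Proof.} The right-hand side defines a contraction of
$\mathcal C$ with constant $\beta$, which gives $v$. Clearly $v\ge Gv$.
The function $u(x)=v(x)-x$ is the running maximum of $Gv(y)-y$. Hence it
is non-decreasing, and
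\begin{equation}
v(x)=Gv(x)\quad\text{whenever $u(y)<u(x)$ for all $y\in[0,x)$.}
\label{record}
\end{equation}
This includes $x=0$.

We claim that $u$ is concave. Its least concave majorant $\hat u$ is
bounded and continuous, equals $u$ at $0$, and is affine on each
component $(l,r)$ of $\{\hat u>u\}$. Put $w(x)=x+\hat u(x)$. For $z$ in
such a component,
$$\hat u(z)>u(z)\ge u(l)=\hat u(l).$$
So the slope of $\hat u$ on $(l,r)$ is positive. Therefore $r<\infty$
and, by concavity, $\hat u$ is strictly increasing on $[0,r]$. As
$u\le\hat u$ with equality at $l$ and $r$, (\ref{record}) applies at
these two points and gives $w=v=Gv\le Gw$ there. By Lemma \ref{key},
$w\le Gw$ on $[l,r]$. Consequently, wherever $w>v$,
$$w-v\le Gw-Gv\le\beta\sup(w-v).$$
Since $\beta<1$, it follows that $w=v$, which proves the claim.

Being concave and non-decreasing, $u$ increases strictly up to some
$b\in[0,\infty]$ and is constant afterwards. For $x\le b$,
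(\ref{record}) gives $x\le v(x)=Gv(x)\le\beta x+K_v$, so $b<\infty$. For
$x>b$ we have $v(x)=x-b+v(b)=x-b+Gv(b)$. \hfill$\Box$

\section{Barrier strategy for a random walk}

Suppose that a surplus $S_k$ is observed at times $0=T_0<T_1<\cdots$,
with $S_0=x\ge0$, and that $(T_k,S_k)$ is adapted to a filtration
$(\mathcal G_k)$. We call $(T_k,S_k)$ a {\it log-convex walk} if the
increment $(T_{k+1}-T_k,S_{k+1}-S_k)$ is independent of $\mathcal G_k$,
its law does not depend on $k$, and the measure
$$\nu(dy)=E\bigl(e^{-\delta T_1};\,S_1-S_0\in dy\bigr)$$
satisfies (\ref{nu}). A strategy for the walk is an adapted sequence of
cumulative dividends $0=A_{-1}\le A_0\le A_1\le\cdots$. Ruin occurs at
step $N=\inf\{k:A_k>S_k\}$. The amount received during $[0,t]$ and the
value of the strategy are
$$D_t=\sum_{k<N,\ T_k\le t}(A_k-A_{k-1}),\qquad
\|D\|=E\sum_{k<N}e^{-\delta T_k}(A_k-A_{k-1}).$$

\begin{theorem}\label{walk}
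For a log-convex walk, let $v$ and $b$ be as in Lemma \ref{bellman}.
Every strategy satisfies $\|D\|\le v(x)$. Equality holds for the barrier
strategy $A_k=\max_{j\le k}(S_j-b)^+$.
\end{theorem}

\noindent{\bf Proof.} Set $v=0$ on $(-\infty,0)$ and
$\alpha_k=E(e^{-\delta T_k}v(S_k-A_{k-1});N\ge k)$. Then
$\alpha_0=v(x)$, and conditioning on $\mathcal G_k$ gives
$\alpha_{k+1}=E(e^{-\delta T_k}Gv(S_k-A_k);N>k)$. By (\ref{B}),
$$\alpha_k\ge E\bigl(e^{-\delta T_k}(A_k-A_{k-1});N>k\bigr)
+\alpha_{k+1}.$$
Summing over $k$ gives $\|D\|\le v(x)$. Under the barrier strategy,
$S_k-A_k=(S_k-A_{k-1})\wedge b$, and in particular $S_k-A_{k-1}<0$ on
$\{N=k\}$. So each of these inequalities is an equality. Moreover
$\alpha_{k+1}\le\beta^kv(b)\to0$. \hfill$\Box$

\section{Main results and proofs}

We return to the L\'evy process, and define
$$\hat b=\inf\{b\ge0:\ V_b(b)-b\ge V_c(c)-c\ \text{ for all }c\ge0\}.$$

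\begin{theorem}\label{main}
Assume (\ref{mean}) and (\ref{tail}). Then $\hat b<\infty$, and the
barrier strategy at $\hat b$ is optimal among all admissible strategies.
\end{theorem}

The corrected theorem of Yuen and Yin is a special case.

\begin{theorem}\label{cm}
Let $\Pi$ have density $\pi_1(y)$ for $y>0$ and $\pi_2(-y)$ for $y<0$,
with $\pi_1$ and $\pi_2$ completely monotone. Assume (\ref{mean}), which
holds whenever $\rho(\delta)>0$ exists. Then the barrier strategy at
$\hat b$ is optimal. If $\pi_1=0$ and the paths of $X$ are not monotone,
then the barrier strategy at $b^*$ is optimal too.
\end{theorem}

Three lemmas carry Theorem \ref{walk} over to $X$. In all of them we
assume (\ref{mean}) and (\ref{tail}).

\begin{lemma}\label{approx}
On an extension of the probability space there are c\`adl\`ag processes
$Y^n$ with $Y^n_0=X_0$ and random grids
$\mathbb T_n=\{0=T^n_0<T^n_1<\cdots\}$ with the following properties.

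\noindent(i) $(T^n_k,Y^n_{T^n_k})_{k\ge0}$ is a log-convex walk whose
measure $\nu_n$ does not depend on $x$. For every $\xi\in\Xi$, the
sequence $(D^\xi_{T^n_k})_{k\ge0}$ is adapted to its filtration.

\noindent(ii) $\sum_n\|Y^n-X\|<\infty$. In particular, $Y^n\to X$
locally uniformly, almost surely.

\noindent(iii) Almost surely, every non-empty open interval in
$(0,\infty)$ meets $\mathbb T_n$ for all large $n$.
\end{lemma}

\noindent{\bf Proof.} Fix $\varepsilon\in(0,1)$, and split each jump $y$
of $X$ into $\operatorname{sgn}(y)(|y|-\varepsilon)^+$ and a remainder
of size $|y|\wedge\varepsilon$. The L\'evy--It\^o decomposition becomes
$$X=X_0+C+J+M.$$
Here $C_t=a_\varepsilon t+\sigma B_t$ is a Brownian motion with drift,
independent of the jumps. The process $J$ sums the shortened jumps. It
is compound Poisson, say with L\'evy measure $\Pi_J$ of total mass
$\mu$. The martingale $M$ is the compensated sum of the remainders, and
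$EM_t^2=t\int(y^2\wedge\varepsilon^2)\Pi(dy)$. By Doob's inequality,
$\|M\|\to0$ as $\varepsilon\to0$.

Let $T_1<T_2<\cdots$ be the jump times of $J$ merged with those of an
independent Poisson process of rate $\lambda$. We discard the increment
of $C$ over each step that ends with a jump of $J$. That is, with
$T_0=0$, we put
$$R_t=\sum_{k\ge1:\ T_k\le t,\ \Delta J_{T_k}\ne0}
(C_{T_k}-C_{T_{k-1}}),\qquad Y=X-M-R.$$
Each step of $Y_{T_k}$ is then either a jump of $J$ or an increment of
$C$. Let $\mathcal G_k$ be the $\sigma$-field at $T_k$ in the usual
filtration of $X$ and the Poisson process. Then $D^\xi_{T_k}$ is
$\mathcal G_k$-measurable. By the strong Markov property, the increments
of $(T_k,Y_{T_k})$ are as required in Section 3, and
$$\nu=\frac1q\,\Pi_J+\frac\lambda q\,P(C_{e_q}\in\cdot\,),\qquad
q=\lambda+\mu+\delta,$$
where $e_q$ is an independent exponential time of rate $q$.

This measure has mass $\beta=1-\delta/q$, and $\int y^+\nu(dy)<\infty$
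by (\ref{mean}). The tail
$\Pi_J(-\infty,-z)=\Pi(-\infty,-z-\varepsilon)$ is log-convex by
(\ref{tail}). The variable $C_{e_q}$ has characteristic function
$q/(q-ia_\varepsilon\theta+\sigma^2\theta^2/2)$, so it is a difference
of two independent exponential variables, either of which may be zero.
Hence $P(C_{e_q}<-z)$ is a multiple of an exponential function of $z>0$.
Thus $\nu$ satisfies (\ref{nu}).

For fixed $\varepsilon$,
$$\|R\|\le E\sum_{k\ge1}e^{-\delta T_k}|\Delta R_{T_k}|
=\sum_{k\ge1}\beta^{k-1}\frac\mu q\,E|C_{e_q}|
=\frac\mu\delta\,E|C_{e_q}|\to0\qquad(\lambda\to\infty).$$
To obtain $Y^n$ and $\mathbb T_n$, choose $\varepsilon$ with
$\|M\|\le2^{-n}$, and then $\lambda\ge n$ with $\|R\|\le2^{-n}$. This
gives (i) and (ii). An interval $I$ misses $\mathbb T_n$ with
probability at most $e^{-n|I|}$. So (iii) follows from the
Borel--Cantelli lemma, applied to intervals with rational endpoints.
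\hfill$\Box$

\medskip
Let $v_n$ and $b_n$ be given by Lemma \ref{bellman} for $\nu_n$. After
passing to a subsequence, we may assume that $b_n\to b\in[0,\infty]$. A
barrier at infinity pays nothing, so $V_\infty=0$.

\begin{lemma}\label{upper}
For every $x\ge0$, $\limsup_nv_n(x)\le V_b(x)$. Moreover,
$(x,c)\mapsto V_c(x)$ is upper semicontinuous on
$[0,\infty)\times[0,\infty]$.
\end{lemma}

\noindent{\bf Proof.} By the definition of the barrier strategy,
$D^b_t=(\overline X_{t\wedge\tau^b}-b)^+$ and
$$\tau^b=\inf\{t:\ X_t<0,\ \text{ or }\ X_s-X_t>b\text{ for some }s<t\}.$$
Apply the barrier $b_n$ to the $n$th walk. Its dividend process $D^n$
has $\|D^n\|=v_n(x)$ by Theorem \ref{walk}. Its time of ruin $\tau_n$ is
given by the same formula, with $Y^n$, $b_n$ and $s,t\in\mathbb T_n$.

The inequalities in the formula are strict. By right-continuity they
persist, with a margin, when $s$ and $t$ move slightly to the right.
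Hence (ii) and (iii) of Lemma \ref{approx} give
$\limsup_n\tau_n\le\tau^b$ almost surely. Since $\overline X$ is
right-continuous,
$$\limsup_nD^n_t\le\limsup_n
\Bigl(\sup_{s\le t\wedge\tau_n}Y^n_s-b_n\Bigr)^+\le D^b_t .$$
Every $D^n_t$ is at most
$\overline X_t+\sum_j\sup_{s\le t}|Y^j_s-X_s|$. By Doob's inequality and
(\ref{mean}), $E_x\overline X_t=O(1+t)$, so this bound is integrable
with respect to $P_x\otimes\delta e^{-\delta t}dt$. Fatou's lemma gives
$\limsup_n\|D^n\|\le\|D^b\|$.

For the second assertion, it suffices to consider $(x_n,c_n)\to(x,c)$
with $\sum_n|x_n-x|<\infty$. The same argument applies, with
$Y^n=X+x_n-x$, barriers $c_n$ and $\mathbb T_n=[0,\infty)$.
\hfill$\Box$

\begin{lemma}\label{lower}
For every $x\ge0$, $\xi\in\Xi$ and $\eta>0$, we have
$V_\xi(x)\le\liminf_nv_n(x+\eta)$.
\end{lemma}

\noindent{\bf Proof.} Let $\zeta=\inf\{t\ge0:D^\xi_t>X_t+\eta/2\}$.
Admissibility gives $D^\xi_t\le X_t$ for $t<\tau^\xi$, so
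$\zeta\ge\tau^\xi$. If a lump sum is paid at $\tau^\xi$, the same
inequality holds at $\tau^\xi$, and then $\zeta>\tau^\xi$ by
right-continuity. In either case, all dividends are paid during
$[0,\zeta)$.

Apply the strategy $A_k=D^\xi_{T^n_k}$ to the walk
$S_k=\eta+Y^n_{T^n_k}$, and call its dividend process $D^n$. By Theorem
\ref{walk}, $\|D^n\|\le v_n(x+\eta)$. Let $0\le s<t\wedge\zeta$. For
large $n$, Lemma \ref{approx} shows that the walk is not ruined during
$[0,t\wedge\zeta)$ and that $(s,t\wedge\zeta)$ contains a grid point.
Then $D^n_t\ge D^\xi_s$. Hence $\liminf_nD^n_t\ge D^\xi_{t-}$, which
equals $D^\xi_t$ for all but countably many $t$. Fatou's lemma gives
$\|D^\xi\|\le\liminf_n\|D^n\|$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}.} Lemmas \ref{lower} and
\ref{upper} give $V_*(x)\le V_b(x+\eta)$ for all $x\ge0$ and $\eta>0$.
Letting $\eta\downarrow0$ and using upper semicontinuity, we get
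$V_*\le V_b$. Since $V_*(x)\ge x$, the level $b$ is finite. So the
barrier strategy at $b$ is optimal.

It remains to replace $b$ by $\hat b$. Put $g(c)=V_c(c)-c$, so that
$V_c(x)=x+g(c)$ for $x\ge c$. Taking $x$ large shows that $b$ maximizes
$g$, whence $\hat b\le b$. The function $V_*(x)-x$ is non-decreasing,
because extra capital can be paid out at once. It is therefore bounded
by $g(b)$. So, if $c\le b$ is any maximizer of $g$, then $V_c=V_*=V_b$
on $[c,\infty)$. Neither barrier pays anything before $X$ enters
$[c,\infty)$, and the strong Markov property gives $V_c=V_b$ everywhere.
Finally let $c\to\hat b$ through such maximizers. Upper semicontinuity
gives $V_{\hat b}\ge V_*$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{cm}.} By Bernstein's theorem,
$\pi_2$ is a mixture of exponential functions. So is
$\int_z^\infty\pi_2(y)\,dy$, which is therefore log-convex. Thus Theorem
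\ref{main} applies.

In the last assertion, $h$ is the scale function. We use the following
standard facts, which do not depend on complete monotonicity (see
Loeffen (2008, Section 3) and Kyprianou et al.\ (2010)). On
$(0,\infty)$, $h$ is positive and, as $\Pi$ has no atoms, continuously
differentiable; $h'(x)\to\infty$ as $x\to\infty$; and (\ref{scale})
holds for all $b\ge0$, with $h'(0)=h'(0+)$.

As Loeffen remarks, these facts make $b^*$ optimal as soon as some
barrier is. Indeed, if $\hat b>b^*$, then $h'(c)<h'(\hat b)$ for some
$c\in(0,\hat b)$. This gives $V_c(c)>V_{\hat b}(c)$, which is
impossible. So $\hat b\le b^*$, and (\ref{scale}) gives
$V_{b^*}\ge V_{\hat b}$ on $[0,\hat b]$. Beyond $\hat b$, the slope of
$V_{\hat b}$ is $1$ and that of $V_{b^*}$ is at least $1$. Hence
$V_{b^*}\ge V_{\hat b}=V_*$. \hfill$\Box$

\section{Examples}

The first example shows that the level had to be changed.

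\medskip
\noindent{\bf Example 5.1.} (The barrier at $b^*$ need not be optimal.)
Let $\delta=2$, and let $X$ be the compound Poisson process, without
drift, with L\'evy density $\pi(y)=9e^{-y}$ for $y>0$ and $\pi(y)=5e^y$
for $y<0$. Then
$$\Psi(\theta)=\frac{9\theta}{1-\theta}-\frac{5\theta}{1+\theta},\qquad
\Psi'(0)=4,\quad\Psi(1/4)=\delta,\quad\Psi(-2/7)=0,$$
so all the assumptions used by Yuen and Yin (2011) hold. The equation
$\Gamma h=\delta h$ reads
\begin{equation}
16h(x)=\int_{-x}^\infty h(x+y)\pi(y)\,dy. \label{h}
\end{equation}
Applying $1-d^2/dx^2$ gives $8h''+2h'-h=0$. Substituting the solutions
back into (\ref{h}), we find that, up to a constant factor,
$$h(x)=5e^{x/4}-2e^{-x/2},\qquad\text{and so}\quad
b^*=\tfrac43\log\tfrac85>0.$$
On the other hand, conditioning on the first jump gives
\begin{equation}
16V_b(x)=\int_{-x}^{b-x}V_b(x+y)\pi(y)\,dy+9e^{x-b}\bigl(V_b(b)+1\bigr),
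\qquad0\le x\le b. \label{Vb}
\end{equation}
This equation has only one bounded solution, since $\pi$ has mass
$14<16$. By (\ref{h}), $h$ satisfies (\ref{Vb}) with the final $1$
replaced by
$$H(b)=\int_0^\infty\bigl(h(b+y)-h(b)\bigr)e^{-y}\,dy
=\tfrac53e^{b/4}+\tfrac23e^{-b/2}.$$
Hence $V_b(x)=h(x)/H(b)$ on $[0,b]$, in place of (\ref{scale}). As
$H'(b)=\frac5{12}e^{b/4}-\frac13e^{-b/2}>0$, we obtain
$$V_b(x)>V_{b^*}(x),\qquad0\le x\le b<b^*.$$
For instance, $V_0(0)=9/7\approx1.286$, while $V_{b^*}(0)\approx1.231$.
In the same way no positive barrier is optimal, so $\hat b=0$.

Here $h$ is smooth, convex on $[b^*,\infty)$, and $h'(x)\to\infty$. The
example therefore contradicts the optimality of $b^*$ in both Theorems
4.1 and 4.2 of Yuen and Yin (2011), and in the extensions by Yin et al.\
(2015). \hfill$\Box$

\medskip
\noindent{\bf Example 5.2.} Theorem \ref{cm} applies to jump-diffusions
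whose jumps in each direction are mixtures of finitely many exponential
laws, and to two-sided tempered stable processes. It also applies to
two-sided stable processes of index in $(1,2)$, for which $\rho(\delta)$
does not exist. By Theorem \ref{main}, the positive jumps in these
models may be replaced by any others satisfying (\ref{mean}), for
instance by jumps of a fixed size. \hfill$\Box$

\medskip
\noindent{\bf Remark.} If (\ref{mean}) fails, then every barrier
$b\in(0,\infty)$ is optimal for a trivial reason. A jump of size $y>b$
at a time $t\le\tau^b$ produces a dividend of at least $y-b$. By the
compensation formula, $V_b(x)=\infty$ unless $\tau^b=0$ almost surely.
In the latter case $x=0$ and $X$ enters $(-\infty,0)$ at once, so every
strategy is worth $0$. Thus (\ref{tail}) alone implies that some barrier
strategy is optimal. A log-convex density $\pi_2$ has the log-convex
tail $\int_0^\infty\pi_2(z+y)\,dy$, so this proves the conjecture at the
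end of Yuen and Yin (2011). \hfill$\Box$

\end{document}
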